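# Estimation of Multiple Chirp Signals under Heavy Tailed Errors: Sharp Moment Conditions, Long Memory and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple chirp model with additive heavy tailed errors. Nandi and Kundu treated its least squares estimator for independent errors, assuming a moment of order $1+\delta$ for consistency and an exactly symmetric stable law for the limit distribution. We prove strong consistency, with no bound on the amplitudes, for every integrable, centred, weakly mixing error process. For independent errors the first moment is also necessary. We obtain the limit distribution for linear processes with innovations in any stable domain of attraction of index $1<\alpha\le2$. For almost all chirp rates it holds at the same rate under long memory. Contrary to an earlier claim, different components are not asymptotically independent when $\alpha<2$. We also give an arithmetic condition under which the approximate least squares estimator has the same limit, and show that some such condition is needed. Finally, we construct one estimator that attains the rates of the Gaussian case under every independent and identically distributed error law. It reaches the Cramér–Rao bound whenever the Fisher information is finite.

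## 1. Introduction

We consider the model
$$
y(t)=\sum_{k=1}^p\rho_k^0\cos\varphi_k^0(t)+e(t),\qquad \varphi_k^0(t)=\theta_{0k}^0+\theta_{1k}^0t+\theta_{2k}^0t^2,\qquad t=1,\dots,n, \tag{1}
$$
where $p$ is known. The $k$-th component has amplitude $\rho^0_k$, phase $\theta^0_{0k}$, frequency $\theta^0_{1k}$ and chirp rate $\theta^0_{2k}$. The usual linear parameters are $A_k=\rho_k\cos\theta_{0k}$ and $B_k=-\rho_k\sin\theta_{0k}$, and our results transfer to them by the delta method. Such signals arise in radar and sonar, where impulsive noise is common.

For short memory errors of finite variance, the least squares estimator (LSE) was studied in [11, 13], and the approximate LSE (ALSE) in [8]. The closest work to ours is that of Nandi and Kundu [19], which extends the sinusoidal results of [18]. They consider independent and identically distributed (i.i.d.) errors. They state strong consistency when $E|e(t)|^{1+\delta}<\infty$, with bounded amplitudes for the LSE, and a stable limit law when $e(t)$ is symmetric $\alpha$-stable ($S\alpha S$). For sinusoids, Karabash and Prestin [10] obtain consistent estimators of another type under $E|e|\log^+|e|<\infty$, or a $\log\log$ condition for symmetric errors. Least absolute deviation estimators have been studied for a single chirp [12] and for sinusoids [17]. They require conditions on the error density and are in general not efficient.

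We improve the main results of [19] in three ways.

1. **Consistency.** A first moment suffices, the errors may be dependent, and the amplitudes are unrestricted. For i.i.d. errors the moment condition is necessary, and each almost sure rate is equivalent to a moment condition (Theorems 2.1 and 2.2).
2. **Limit law.** We cover whole domains of attraction, skewed errors and long memory, and identify the limit explicitly (Theorem 3.1).
3. **Rate.** The slow rate $n^{1-1/\alpha}$ is not intrinsic to the model. The rate $n^{1/2}$, with the efficient covariance, is attainable without any moment and without knowing the error law (Theorem 4.1).

We also correct two statements in the arXiv version of [19]. The asymptotic independence in its Theorem 4.3 does not hold (Corollary 3.2). The equivalence of the ALSE and the LSE in its Theorem 3.2 holds for almost all parameters, but fails on a residual set (Theorem 3.3).

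Let $\|\omega\|_{\mathbb Z}$ be the distance from $\omega$ to the nearest integer. We say that $\omega$ has *type* $\tau\ge1$ if $\|q\omega\|_{\mathbb Z}\ge cq^{-\tau}$ for some $c>0$ and all integers $q\ge1$. Almost every $\omega$ has type $\tau$ for every $\tau>1$. We use the following assumptions.

**Assumption 1.** All $\rho_k^0>0$. None of the polynomials $\varphi_k^0+\varphi_l^0$ $(k\le l)$ and $\varphi_k^0-\varphi_l^0$ $(k<l)$ has both of its nonconstant coefficients in $\pi\mathbb Q$.

**Assumption 2.** The sequence $\{e(t)\}$ is strictly stationary and weakly mixing in the sense of ergodic theory, with $E|e(t)|<\infty$ and $Ee(t)=0$.

**Assumption 3.** We have $e(t)=\sum_{j\in\mathbb Z}c_j\varepsilon(t-j)$ with real $c_j$ and i.i.d. centred $\varepsilon(t)$. For some $a_n>0$, the sums $a_n^{-1}\sum_{t\le n}\varepsilon(t)$ converge in distribution to the law with characteristic function $e^{-\Psi}$, where
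$$\Psi(u)=|u|^\alpha\{1-i\beta\,\mathrm{sgn}(u)\tan(\pi\alpha/2)\},\qquad 1<\alpha\le2,\quad|\beta|\le1.$$
In addition, one of the following holds.

- (S) $\sum_j|c_j|<\infty$.
- (L) $|c_j|\le C(1+|j|)^{-\kappa}$ for some $\kappa>1/\alpha$, and every $\theta_{2k}^0/\pi$ has some type $\tau<2\kappa$.

Assumption 1 excludes a null set of frequencies and chirp rates, countable when $p=1$. Some such exclusion is unavoidable. At integer $t$ we have $e^{i\pi t^2/2}=\frac{1+i}2+\frac{1-i}2e^{i\pi t}$, so a pair of components with phases $\varphi$ and $\varphi+\pi t^2/2$ can be rewritten with phases $\varphi$ and $\varphi+\pi t$, up to constants.

Since $2\kappa>1$, the arithmetic part of (L) holds for almost all chirp rates. Condition (L) covers fractional ARIMA errors for every memory parameter $0<d<1-1/\alpha$. The setting of [19] is $e=\varepsilon$, $\beta=0$ and $a_n=\sigma n^{1/\alpha}$.

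Section 2 treats consistency, Section 3 the limit laws and Section 4 efficient estimation. Section 5 concludes. The longer proofs are in Appendices A–C. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Estimation of the Parameters and Strong Consistency

For $\xi=(\rho_k,\theta_{0k},\theta_{1k},\theta_{2k})_{k\le p}\in\mathbb R^{4p}$, put $\mu(t;\xi)=\sum_k\rho_k\cos\varphi_k(t)$ and $\mu^0=\mu(\cdot;\xi^0)$. Write $\langle f,g\rangle_n=n^{-1}\sum_{t=1}^nf(t)\overline{g(t)}$, with norm $\|\cdot\|_n$.

The LSE $\widehat\xi$ minimizes $Q(\xi)=n\|y-\mu(\cdot;\xi)\|_n^2$ over all of $\mathbb R^{4p}$. The ALSE $\widetilde\xi$ is computed sequentially. Start with $y_1=y$. At step $k$, let $\widetilde\varphi_k$ maximize $\langle y_k,\cos\varphi\rangle_n$ over all real quadratics $\varphi$, and set
$$\widetilde\rho_k=2\langle y_k,\cos\widetilde\varphi_k\rangle_n,\qquad y_{k+1}=y_k-\widetilde\rho_k\cos\widetilde\varphi_k.$$
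Each step maximizes the chirp periodogram of the current residuals. For $p=1$ this is the ALSE of [19].

The signal is unchanged by each of these operations:

- permuting the components;
- replacing $\varphi_k$ by $-\varphi_k$;
- replacing $(\rho_k,\varphi_k)$ by $(-\rho_k,\varphi_k+\pi)$;
- adding to $\varphi_k$ a quadratic that maps $\mathbb Z$ into $2\pi\mathbb Z$, such as $\pi(t+t^2)$.

The last operation is aliasing [16], and restricting $(\theta_1,\theta_2)$ to $(0,\pi)^2$ does not remove it. We therefore define the normalized error
$$
\Delta_n(\xi)=\big(\rho_k-\rho_k^0,\ \theta_{0k}-\theta_{0k}^0,\ n(\theta_{1k}-\theta_{1k}^0),\ n^2(\theta_{2k}-\theta_{2k}^0)\big)_{k\le p}
$$
using the representative of $\xi$ for which it is smallest.

Let $\mu_\delta$ denote the signal in the local coordinates $\delta=\Delta_n(\xi)$, and let $d_t(\delta)=\nabla_\delta\,\mu_\delta(t)$. The $\delta$-derivatives of $\mu_\delta(t)$ of any fixed order are bounded uniformly in $t\le n$ and $|\delta|\le1$. With $x=t/n$, the $k$-th block of $d_t=d_t(0)$ is
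$$\big(\cos\varphi_k^0(t),\ -\rho_k^0(1,x,x^2)\sin\varphi_k^0(t)\big).$$
Assumption 1 and Lemma 2 in Appendix A give
$$
\frac1n\sum_td_t\to0,\qquad \frac1n\sum_td_td_t^T\to\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_p),\qquad\Gamma_k=\tfrac12\,\mathrm{diag}\big(1,(\rho_k^0)^2H\big), \tag{2}
$$
where $H=((i+j+1)^{-1})_{i,j=0}^2$. Put $Z_n=\Gamma^{-1}n^{-1}\sum_te(t)d_t$. Its $k$-th block is
$$
\frac2n\sum_{t=1}^ne(t)\Big(\cos\varphi_k^0(t),\ -\frac{\mathbf h(t/n)}{\rho_k^0}\sin\varphi_k^0(t)\Big),
$$
where
$$\mathbf h(x)=(1,x,x^2)H^{-1}=(9-36x+30x^2,\ -36+192x-180x^2,\ 30-180x+180x^2).$$

**Theorem 2.1.** *Under Assumptions 1 and 2, the following holds almost surely. The minimum of $Q$ is attained for all large $n$, and for any choice of the optimizers,*
$$\Delta_n(\widehat\xi)\to0,\qquad\Delta_n(\widetilde\xi)\to0,\qquad\Delta_n(\widehat\xi)=Z_n+o(|Z_n|).$$

Consequently, restricting the search to a set with $\xi^0$ in its interior, as in [19], does not change the LSE for large $n$.

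**Theorem 2.2.** *Let Assumption 1 hold and let the errors be i.i.d.*

*(a) If $E|e(1)|=\infty$, then almost surely every sequence $\xi_n$ with $Q(\xi_n)\le\inf Q+n$ has unbounded amplitudes. In particular, the LSE is not strongly consistent.*

*(b) Let $Ee(1)=0$ and $1<r<2$. Then $n^{1-1/r}\Delta_n(\widehat\xi)\to0$ almost surely if and only if $E|e(1)|^r<\infty$.*

The statements about the LSE are proved in Appendix A, and the statement about the ALSE in Appendix B.

## 3. Asymptotic Distribution of the LSEs and ALSEs

We work under Assumptions 1 and 3. A real polynomial either has a nonconstant coefficient outside $\pi\mathbb Q$ or is periodic modulo $2\pi$. Hence, by Weyl's criterion and Lemma 2, the empirical law of
$$\Big(t/n,\ \big(\varphi_k^0(t),\,2\theta_{2k}^0t\big)_{k\le p}\bmod 2\pi\Big),\qquad t\le n,$$
converges. Let $(X,(\Phi_k,\Lambda_k)_{k\le p})$ have the limit law. Then $X$ is uniform on $[0,1]$ and independent of the angles.

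For integers $m\neq0$ and $m'$, the polynomial $m\varphi_k^0(t)+2m'\theta^0_{2k}t$ has a nonconstant coefficient outside $\pi\mathbb Q$. Thus $\Phi_k$ is uniform and independent of $\Lambda_k$. If $\theta_{2k}^0/\pi$ is irrational, $\Lambda_k$ is uniform as well. For almost all parameters the $2p$ angles are independent and uniform.

Define
$$
C_k(\lambda)=\sum_jc_j\,e^{i(\theta_{1k}^0j+\theta_{2k}^0j^2+j\lambda)},\qquad G_k=e^{i\Phi_k}C_k(\Lambda_k),\qquad Y_k=2\Big(\mathrm{Re}\,G_k,\ -\frac{\mathbf h(X)}{\rho_k^0}\,\mathrm{Im}\,G_k\Big),
$$
and $Y=(Y_1,\dots,Y_p)$. Under (L) the series converges in $L^2$, because $\kappa>1/2$ and $\Lambda_k$ is uniform.

We use standard facts on domains of attraction [5, Ch. XVII]. The sequence $a_n$ is regularly varying with index $1/\alpha$. We have $n\log Ee^{iu\varepsilon/a_n}\to-\Psi(u)$ locally uniformly. Finally,
$$nE[\varepsilon^2;|\varepsilon|\le a_n]\le Ca_n^2,\qquad nE[|\varepsilon|;|\varepsilon|>a_n]\le Ca_n .$$

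**Lemma 1.** *For complex $b_1,\dots,b_N$,* $\;E\big|\sum_sb_s\varepsilon(s)\big|\le Ca_N\big(N^{-1}\sum_s|b_s|^2\big)^{1/2}$.

**Proof.** By symmetrization, the left side is at most $2E(\sum|b_s|^2\varepsilon(s)^2)^{1/2}$. This is a concave and symmetric function of $(|b_s|^2)$, so it does not decrease when every $|b_s|^2$ is replaced by their average. Splitting at $|\varepsilon(s)|=a_N$ gives $E(\sum\varepsilon(s)^2)^{1/2}\le Ca_N$. ∎

For $J$ a power of two, put $e_J(t)=\sum_{J\le|j|<2J}c_j\varepsilon(t-j)$. Under (L), Lemma 1 gives $E|e_J(t)|\le Ca_JJ^{-\kappa}$, which is summable over such $J$. So in both cases $e(t)$ is well defined, integrable and centred. It is mixing, being a factor of an i.i.d. sequence. Thus Assumption 3 implies Assumption 2.

**Theorem 3.1.** *Under Assumptions 1 and 3, $(n/a_n)\Delta_n(\widehat\xi)$ converges in distribution to the $\alpha$-stable vector $S=(S_1,\dots,S_p)$ with*
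$$Ee^{iu\cdot S}=\exp\{-E\Psi(u\cdot Y)\},\qquad u\in\mathbb R^{4p}.$$

**Proof.** By Theorem 2.1 it suffices to treat $(n/a_n)Z_n$. The coordinates of $nZ_n$ are real linear combinations of the real and imaginary parts of $\sum_te(t)f(t)$, where
$$f(t)=(t/n)^le^{i\varphi_k^0(t)}\mathbf 1\{1\le t\le n\},\qquad l=0,1,2.$$

*Finite filters.* Let $m$ be a power of two. A superscript $(m)$ means that only the $c_j$ with $|j|<m$ are kept. We have
$$\varphi_k^0(s+j)=\varphi_k^0(s)+\theta_{1k}^0j+\theta_{2k}^0j^2+2\theta_{2k}^0sj.$$
Therefore
$$\sum_te^{(m)}(t)f(t)=\sum_{s=1}^n\varepsilon(s)f(s)\,C_k^{(m)}(2\theta_{2k}^0s)+O_P(1).$$
The remainder consists of $O(m^2)$ boundary terms and of terms whose weights are $O(m/n)$.

Hence $n\,u\cdot Z_n^{(m)}=\sum_sb_{ns}\varepsilon(s)+O_P(1)$, where the $b_{ns}$ are bounded and their empirical law converges to that of $u\cdot Y^{(m)}$. It follows that
$$\log E\exp\Big\{ia_n^{-1}\sum_sb_{ns}\varepsilon(s)\Big\}=-\frac1n\sum_s\Psi(b_{ns})+o(1)\to-E\Psi(u\cdot Y^{(m)}).$$
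Since $Y^{(m)}\to Y$ in $L^2$, the right side tends to $-E\Psi(u\cdot Y)$ as $m\to\infty$. It remains to prove that
$$
\lim_{m\to\infty}\limsup_{n\to\infty}\,a_n^{-1}E\Big|\sum_t\big(e(t)-e^{(m)}(t)\big)f(t)\Big|=0. \tag{3}
$$
Under (S), Lemma 1 bounds the expectation by $Ca_n\sum_{|j|\ge m}|c_j|$, which gives (3).

*Long memory.* Assume (L). Let $\omega=\theta_{2k}^0/\pi$ have type $\tau$, and fix $\tau'\in(\tau,2\kappa)$. The points $h\omega$ with $|h|\le K$ are $cK^{-\tau}$-separated modulo one. So
$$\sum_{h=1}^K\|h\omega\|_{\mathbb Z}^{-1}\le CK^\tau\log(2K)\le CK^{\tau'}.$$
The product $f(t+h)\overline{f(t)}$ is supported on an interval. There it equals a unimodular constant times $e^{2\pi ih\omega t}$ times a monotone weight in $[0,1]$. By partial summation,
$$\Big|\sum_tf(t+h)\overline{f(t)}\Big|\le C\|h\omega\|_{\mathbb Z}^{-1}\qquad(h\ne0),$$
and the sum vanishes for $|h|\ge n$.

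Write $T_J=\sum_te_J(t)f(t)=\sum_sb_s\varepsilon(s)$, with $b_s=\sum_{J\le|j|<2J}c_jf(s+j)$. The $b_s$ are supported on an interval of $n+4J$ integers. The autocorrelations of this block of coefficients are at most $CJ^{1-2\kappa}$ in modulus, and they vanish at lags $|h|\ge4J$. Expanding the square gives
$$\sum_s|b_s|^2\le CJ^{1-2\kappa}\big(n+\min(J,n)^{\tau'}\big).$$
Since $\tau'>1$, Lemma 1 yields
$$
E|T_J|\le Ca_nJ^{\tau'/2-\kappa}\quad(J\le n),\qquad E|T_J|\le Ca_JJ^{-\kappa}n^{\tau'/2}\quad(J>n).
$$
Sum over powers of two $J\ge m$, using regular variation and $\kappa>1/\alpha$ for $J>n$. The total is at most $Ca_n(m^{\tau'/2-\kappa}+n^{\tau'/2-\kappa})$. This proves (3). ∎

**Corollary 3.2.** *(a) Each $S_k$ is $S\alpha S$, whatever the skewness $\beta$. For $u=(v,w)\in\mathbb R\times\mathbb R^3$,*
$$
-\log Ee^{iu\cdot S_k}=2^\alpha\,E|\cos\Phi_k|^\alpha\;E|C_k(\Lambda_k)|^\alpha\int_0^1\Big(v^2+\frac{(w\cdot\mathbf h(x))^2}{(\rho_k^0)^2}\Big)^{\alpha/2}dx .
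$$

*(b) Let $e=\varepsilon$ and $k\ne l$. If $\alpha=2$, then $S_k$ and $S_l$ are independent. If $\alpha<2$, no coordinate of $S_k$ is independent of any coordinate of $S_l$.*

**Proof.** Part (a) holds because the law of $G_k$ is rotation invariant and $G_k$ is independent of $X$.

For (b), Assumption 1 gives $Ee^{i(\Phi_k\pm\Phi_l)}=0$, which settles the Gaussian case. Let $\alpha<2$, and let $U$ and $V$ be coordinates of $Y_k$ and $Y_l$. Both are almost surely nonzero. Independence of the corresponding coordinates of $S$ would give $E|U\pm V|^\alpha=E|U|^\alpha+E|V|^\alpha$ for both signs. This is impossible, since almost surely
$$|U+V|^\alpha+|U-V|^\alpha\le2(U^2+V^2)^{\alpha/2}<2|U|^\alpha+2|V|^\alpha.\qquad∎$$

Thus memory changes the scale of each block only through the factor $E|C_k(\Lambda_k)|^\alpha$. The dependence in (b) arises because one large error perturbs all the fitted components at once.

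**Theorem 3.3.** *(a) Let Assumptions 1 and 3 hold. Suppose that the numbers $(\theta_{2k}^0+\theta_{2l}^0)/\pi$ $(k\le l)$ and $(\theta_{2k}^0-\theta_{2l}^0)/\pi$ $(k<l)$ have some type $\tau<1/(\alpha-1)$. Then*
$$(n/a_n)\{\Delta_n(\widetilde\xi)-\Delta_n(\widehat\xi)\}\to0\quad\text{in probability}.$$
*For $\alpha<2$ the condition holds for almost all chirp rates.*

*(b) Let $p=1$, and let Assumption 3 hold with (S). There is a residual set of $(\theta_{11}^0,\theta_{21}^0)$, all satisfying Assumption 1, on which $n^\gamma\Delta_n(\widetilde\xi)$ is not tight for any $\gamma>0$.*

The proof is in Appendix B.

## 4. Efficient Estimation without Moment Conditions

Now let the errors be i.i.d. with a completely arbitrary law $F$. Put $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

The estimator below combines three known ideas: regression through the empirical characteristic function [3], variational estimation of the score [4], and adaptive Newton steps [1, 21]. The additional difficulty here is to locate the nonlinear parameters globally when nothing is assumed about $F$.

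*Step 1.* With $u_n=1/\log n$, let $\xi^{(0)}$ maximize
$$\Big|\frac1n\sum_t\exp\{iu_n(y(t)-\mu(t;\xi))\}\Big|\qquad\text{subject to }\ 0\le\rho_k\le\sqrt{\log n}.$$

*Step 2.* Fix $b_1,b_2,\ldots\in C_c^2(\mathbb R)$ with $|b_j|,|b_j'|,|b_j''|\le1$, whose span is dense in $C_c^1(\mathbb R)$ for the norm $\|g\|_\infty+\|g'\|_\infty$. Let $m=\lceil\log n\rceil$, $\mathbf b=(b_1,\dots,b_m)^T$ and $r_t=y(t)-\mu(t;\xi^{(0)})$.

Let $\widehat v$ be the sample mean of $\mathbf b'(r_t)$. Let $\widehat\Sigma$ be the sample covariance matrix of $\mathbf b(r_t)$ plus $m^{-1}$ times the identity. Put
$$\widehat g=\widehat w\cdot\mathbf b,\qquad\widehat w=\widehat\Sigma^{-1}\widehat v\big/(\widehat v^T\widehat\Sigma^{-1}\widehat v).$$

*Step 3.* Let $d_t^\circ$ be the gradient of $\mu(t;\xi)$ with respect to the coordinates $(\rho_k,\theta_{0k},n\theta_{1k},n^2\theta_{2k})_k$, centred by its average over $t\le n$. Starting from $\xi^{(0)}$, add to these coordinates the vector
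$$\Big(\sum_td_t^\circ d_t^{\circ T}\Big)^{-1}\sum_td_t^\circ\;\widehat g\big(y(t)-\mu(t;\xi)\big),$$
evaluated at the current $\xi$. Do this twice, and call the result $\xi^*$. Undefined quantities are set to zero.

**Theorem 4.1.** *Let Assumption 1 hold and let the errors be i.i.d. with any law $F$. If $I(F)<\infty$, then with $s_F=-f'/f$,*
$$
\sqrt n\,\Delta_n(\xi^*)=\frac{\Gamma^{-1}}{I(F)\sqrt n}\sum_{t=1}^nd_t\,s_F(e(t))+o_P(1)\ \xrightarrow{d}\ N_{4p}\Big(0,\frac{\Gamma^{-1}}{I(F)}\Big).
$$
*If $I(F)=\infty$, then $\sqrt n\,\Delta_n(\xi^*)\to0$ in probability.*

The proof is in Appendix C. When $F$ is known, the Fisher information of the sample for $\delta$ is $I(F)\sum_td_td_t^T=nI(F)(\Gamma+o(1))$. So $\xi^*$ attains the Cramér–Rao bound of the model in which $F$ is known.

For the stable errors of [19], $\xi^*$ improves on the LSE by the factor $n^{1/\alpha-1/2}$ in every coordinate. The theorem also covers Cauchy and heavier tails, where by Theorem 2.2 the LSE is not strongly consistent.

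## 5. Concluding Remarks

For i.i.d. errors, Theorems 2.1 and 2.2 give the exact moment conditions for strong consistency of the LSE and for its polynomial almost sure rates. Theorem 3.1 gives its limit law well beyond the stable i.i.d. case, and Theorem 4.1 removes the loss of rate caused by heavy tails.

We do not claim that the exponents in the arithmetic conditions of (L) and Theorem 3.3(a) are optimal. Theorem 4.1 is restricted to independent errors. All the estimators involve a global optimization, and we have not studied their computation or their finite sample behaviour.

## Appendix A

All polynomials here are real and of degree at most two. Call a sequence of polynomials $(\psi_n)$ *tame* if, on the integers,
$$\psi_n(t)\equiv r(t)+P_n(t/n)\pmod{2\pi},$$
where $r$ is a fixed polynomial with coefficients in $\pi\mathbb Q$ and the $P_n$ have bounded coefficients. Call it *wild* if no subsequence is tame.

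Every sequence has a tame or a wild subsequence. Sums and differences of tame sequences are tame. Taking first and second differences in $t$ shows that a constant sequence is wild unless both nonconstant coefficients lie in $\pi\mathbb Q$. So the polynomials in Assumption 1 are wild.

A *profile* is a function $g(t,x)$ on $\mathbb Z\times[0,1]$ that is periodic in $t$ and continuous in $x$. If $q$ is a period, put $M[g]=q^{-1}\sum_{s=1}^q\int_0^1g(s,x)\,dx$. Then $n^{-1}\sum_tg(t,t/n)\to M[g]$. Every profile is a uniform limit of linear combinations of the functions
$$e^{i(2\pi at/q+\pi bx)},\qquad a,b\in\mathbb Z. \tag{4}$$

**Lemma 2.** *If $(\psi_n)$ is wild and $g$ is a profile, then $n^{-1}\sum_te^{i\psi_n(t)}g(t,t/n)\to0$.*

**Proof.** The phases in (4) are tame, so it suffices to take $g=1$. We use the following form of Weyl's inequality [7, Proposition 4.3]. For every $\eta>0$ there is $K$ such that, whenever $|n^{-1}\sum_te^{i(\theta_1t+\theta_2t^2)}|\ge\eta$, some integer $1\le q\le K$ satisfies $\|q\theta_j/2\pi\|_{\mathbb Z}\le Kn^{-j}$ for $j=1,2$.

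Only finitely many fractions modulo one have denominator at most $K$. So if the averages did not tend to zero, some subsequence would be tame. ∎

The next two lemmas deal with nearly coincident components whose amplitudes are large and cancel. The ascending chain argument is borrowed from Novikov and Yakovenko [20].

**Lemma 3.** *Fix $m$ and $K$. Let $f=\sum_{j=1}^mz_je^{iP_j}$, with $z_j\in\mathbb C$ and the coefficients of the $P_j$ bounded by $K$. Then $\|f'\|_\infty\le C(m,K)\|f\|_\infty$ on $[0,1]$.*

**Proof.** Let $R$ be the ring of complex polynomials in $x$ and in the coefficients of $P_1,\dots,P_m$. Write $(e^{iP_j})^{(N)}=H_{N,j}e^{iP_j}$ and $H_N=(H_{N,j})_j\in R^m$. The module $R^m$ is Noetherian. So for some $N\ge2$ we have $H_N=\sum_{l<N}h_lH_l$ with $h_l\in R$.

Hence $f^{(N)}=\sum_{l<N}h_lf^{(l)}$, with coefficients bounded in terms of $m$ and $K$ only. The interpolation inequality
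$$\|f^{(l)}\|_\infty\le\eta\|f^{(N)}\|_\infty+C_\eta\|f\|_\infty\qquad(l<N),$$
with $\eta$ small, gives $\|f^{(N)}\|_\infty\le C\|f\|_\infty$. Applying it again with $l=1$ finishes the proof. ∎

Let $V_m$ be the set of all sequences $\sum_{j=1}^mz_je^{i\psi_j(t)}$, with arbitrary complex $z_j$ and arbitrary polynomials $\psi_j$.

**Lemma 4.** *Let $v_n\in V_m$ with $\|v_n\|_n$ bounded. Along a subsequence, uniformly in $t\le n$,*
$$v_n(t)=\sum_ce^{i\psi_{c,n}(t)}g_c(t,t/n)+o(1),$$
*where the $g_c$ are at most $m$ profiles and the $\psi_{c,n}$ are among the phases of $v_n$.*

**Proof.** Pass to a subsequence along which every difference of two phases is tame or wild. Having a tame difference is an equivalence relation. Choose one phase $\psi_{c,n}$ from each class. Then
$$v_n(t)=\sum_ce^{i\psi_{c,n}(t)}g_{c,n}(t,t/n),$$
where the $g_{c,n}$ have a common period in $t$ and are of the form in Lemma 3 in $x$.

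Let $L_n=\max_c\sup|g_{c,n}|$, which we may assume is positive. By Lemma 3 and the Arzelà–Ascoli theorem, along a further subsequence $g_{c,n}/L_n$ converges uniformly to profiles $\gamma_c$, not all zero. Lemma 2 removes the cross terms, so
$$\|v_n\|_n^2/L_n^2\to\sum_cM[|\gamma_c|^2]>0.$$
Thus $L_n$ is bounded, and we may assume that it converges. ∎

**Lemma 5.** *Under Assumption 1, suppose that $\|\mu(\cdot;\xi_n)+m_n-\mu^0\|_n\to0$ for some real constants $m_n$. Then $\Delta_n(\xi_n)\to0$.*

**Proof.** It suffices to prove this along a subsequence of any given subsequence. Take all $\rho_{k,n}\ge0$, and put $v_n=\mu(\cdot;\xi_n)+m_n\in V_{2p+1}$. We may assume that all differences among $0$, the fitted phases $\pm\varphi_{j,n}$ and the true phases $\pm\varphi_k^0$ are tame or wild. By Assumption 1, the true phases lie in $2p$ distinct classes, none of which contains $0$.

We have $\langle v_n,e^{\pm i\varphi_k^0}\rangle_n\to\rho_k^0/2\ne0$. By Lemmas 4 and 2, each of the $2p$ classes therefore contains a fitted phase. There are only $2p$ fitted phases, so each class contains exactly one.

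The Gram matrix of the constant $1$ and the $e^{\pm i\varphi_{j,n}}$ then tends to the identity, so $m_n$ and the $\rho_{j,n}$ are bounded. After relabelling, changing signs and passing to a subsequence, we have
$$\varphi_{k,n}-\varphi_k^0\equiv r_k(t)+P_{k,n}(t/n),\qquad P_{k,n}\to P_k,\qquad\rho_{k,n}\to\rho_k,\qquad m_n\to m_\infty.$$
Lemma 2 gives
$$0=\lim\|v_n-\mu^0\|_n^2=m_\infty^2+\tfrac12\sum_kM\big[|\rho_ke^{i(r_k+P_k)}-\rho_k^0|^2\big].$$
So $\rho_k=\rho_k^0$, and $r_k(t)+P_k(x)\in2\pi\mathbb Z$ for all $t$ and $x$. Hence $\varphi_{k,n}(t)-\varphi_k^0(t)\equiv(P_{k,n}-P_k)(t/n)$, which proves the claim. ∎

The first assertion below is a case of the uniform polynomial Wiener–Wintner theorem [6, 14]. We include its short proof. A bound of this kind underlies Hannan's treatment of sinusoids [9].

**Lemma 6.** *Under Assumption 2, almost surely $\sup_\psi|\langle e,e^{i\psi}\rangle_n|\to0$, and for every $m$,*
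$$\eta_n(m):=\sup\{|\langle e,v\rangle_n|:v\in V_m,\ \|v\|_n\le1\}\to0.$$

**Proof.** Let $T$ be the shift. For a real integrable function $f$ of the error sequence, put
$$A_d(f)=\limsup_n\sup_{\deg\psi\le d}\Big|\frac1n\sum_t(f\circ T^t)\,e^{i\psi(t)}\Big|.$$
The ergodic theorem gives $A_0(f)=|Ef|$. For bounded $f$, van der Corput's inequality gives
$$A_{d+1}(f)^2\le\limsup_{K\to\infty}\frac2K\sum_{h=1}^KA_d(f\cdot f\circ T^h).$$
Weak mixing gives $K^{-1}\sum_{h\le K}|E(f\cdot f\circ T^h)-(Ef)^2|\to0$. By induction, $A_d(f)\le2|Ef|$ almost surely for bounded $f$.

If $f$ is integrable and centred, and $f_L=f\mathbf 1\{|f|\le L\}$, then $A_2(f)\le2|Ef_L|+E|f-f_L|$. This tends to zero as $L\to\infty$, which proves the first assertion.

Fix an outcome for which the first assertion holds and $n^{-1}\sum|e(t)|$ is bounded. Take any $v_n\in V_m$ with $\|v_n\|_n\le1$, along any subsequence. Apply Lemma 4 and approximate the profiles by combinations of (4). This shows that $\langle e,v_n\rangle_n\to0$ along a further subsequence, which proves the second assertion. ∎

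**Proof of Theorem 2.1 for the LSE.** Suppose $Q(\xi)\le Q(\xi^0)$, and put $v=\mu(\cdot;\xi)-\mu^0\in V_{4p}$. Then $\|v\|_n^2\le2\langle e,v\rangle_n$, so $\|v\|_n\le2\eta_n(4p)$. By Lemmas 5 and 6, $\Delta_n(\xi)\to0$ uniformly over all such $\xi$.

For large $n$, the infimum of $Q$ is therefore its minimum over the compact ball $|\delta|\le1$. Every minimizer satisfies $\widehat\delta=\Delta_n(\widehat\xi)\to0$.

The Hessian of $Q/(2n)$ in $\delta$ is
$$\frac1n\sum_td_t(\delta)d_t(\delta)^T-\frac1n\sum_t\big(e(t)+\mu^0(t)-\mu_\delta(t)\big)\nabla^2\mu_\delta(t).$$
The entries of $\nabla^2\mu_\delta$ are bounded combinations of terms $(t/n)^le^{i\psi(t)}$. By Lemma 6 and (4), the part containing $e$ tends to zero uniformly in $|\delta|\le1$. By (2), the Hessian is $\Gamma+o(1)+O(|\delta|)$.

The gradient is $-\Gamma Z_n$ at $0$ and vanishes at $\widehat\delta$. Integrating the Hessian along the segment between these points gives $(\Gamma+o(1))\widehat\delta=\Gamma Z_n$. ∎

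**Proof of Theorem 2.2.** (a) Suppose the amplitudes are bounded, so that $v_n=\mu(\cdot;\xi_n)$ is bounded. The model contains the signal $2v_n$ and the constant signal $\bar y_n=n^{-1}\sum_ty(t)$. Comparing $\xi_n$ with these two signals gives
$$2\langle y,v_n\rangle_n\le3\|v_n\|_n^2+1,\qquad\bar y_n^2\le1+2\langle y,v_n\rangle_n-\|v_n\|_n^2.$$
So $\bar y_n$ is bounded, and hence $e(n)=O(n)$. This has probability zero by the second Borel–Cantelli lemma, because $\sum_nP(|e(n)|>Kn)=\infty$ for every $K$.

(b) By Theorem 2.1 we may replace $\Delta_n(\widehat\xi)$ by $Z_n$. Suppose $E|e|^r<\infty$. The three series
$$\sum_tP(|e|>t^{1/r}),\qquad\sum_tt^{-1/r}E[|e|;|e|>t^{1/r}],\qquad\sum_tt^{-2/r}E[e^2;|e|\le t^{1/r}]$$
converge. Hence $\sum_tt^{-1/r}e(t)e^{i\varphi_k^0(t)}$ converges almost surely. Kronecker's lemma gives $\sum_{t\le n}t^le(t)e^{i\varphi_k^0(t)}=o(n^{l+1/r})$ for $l=0,1,2$, as required.

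Conversely, suppose $n^{1-1/r}Z_n\to0$. The first two coordinates of $\Gamma Z_n$ give $\sum_{t\le n}e(t)e^{i\varphi_1^0(t)}=o(n^{1/r})$. So $e(n)=o(n^{1/r})$ almost surely, and the Borel–Cantelli lemma gives $E|e|^r<\infty$. ∎

## Appendix B

**Proof of Theorem 2.1 for the ALSE.** We argue along subsequences, by induction on the step. Suppose that, after relabelling the true components, the first $k-1$ steps estimate components $1,\dots,k-1$ with normalized errors tending to zero. Then, uniformly in $t\le n$,
$$y_k=\sum_{j\ge k}\rho_j^0\cos\varphi_j^0+e+o(1).$$
By Lemmas 2 and 6, the maximum at step $k$ is at least $\frac12\max_{j\ge k}\rho_j^0-o(1)$.

Assume that each of $\widetilde\varphi_k\pm\varphi_j^0$, $j\ge k$, is tame or wild. By Assumption 1, at most one is tame. If none were, the maximum would tend to zero. So, after a change of sign, for one $j$ we have $\widetilde\varphi_k-\varphi_j^0\equiv r(t)+P_n(t/n)$, and we may assume $P_n\to P$.

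The maximum then tends to $\frac12\rho_j^0M[\cos(r+P)]$. The lower bound forces $r(t)+P(x)\in2\pi\mathbb Z$ identically. As in Lemma 5, the normalized phase errors tend to zero, and $\widetilde\rho_k\to\rho_j^0$. ∎

**Proof of Theorem 3.3.** There are finitely many orders in which the components can be found. It suffices to treat each separately, so we take the natural order.

Put $y_k=y-\sum_{j<k}\rho_j\cos\varphi_j$, viewed as a function of $\delta$. The error $\Delta_n(\widetilde\xi)$ solves $W_n(\delta)=0$, where the $k$-th block of $W_n$ is
$$\Big(\langle y_k,\cos\varphi_k\rangle_n-\tfrac12\rho_k,\ \ -\rho_k^0\,\langle y_k,(t/n)^l\sin\varphi_k\rangle_n,\ \ l=0,1,2\Big).$$
By Lemmas 2 and 6, the Jacobian of $W_n$ is $-\Gamma+o(1)+O(|\delta|)$.

Also $W_n(0)=\Gamma Z_n+R_n$. Here $R_n$ is deterministic, and its entries are fixed linear combinations of the real and imaginary parts of $n^{-1}\sum_t(t/n)^le^{i\psi(t)}$, with $\psi$ ranging over the polynomials in Assumption 1. Therefore, almost surely,
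$$\Delta_n(\widetilde\xi)=(\mathrm{Id}+o(1))(Z_n+\Gamma^{-1}R_n). \tag{5}$$

(a) Let such a $\psi$ have leading coefficient $\pi\omega$, with $\omega$ of type $\tau$. Put $K=n^{2\tau/(\tau+1)}\ge n$. Dirichlet's theorem gives coprime $a,q$ with $q\le K$ and $|q\omega-a|\le1/K$. The type condition gives $q\ge cK^{1/\tau}$.

Weyl differencing and the standard estimate [22, Lemma 2.2], valid when $|\omega-a/q|\le q^{-2}$, give for all $N\le n$
$$\Big|\sum_{t\le N}e^{i\psi(t)}\Big|^2\le n+2\sum_{h\le n}\min\big(n,\|h\omega\|_{\mathbb Z}^{-1}\big)\le C\Big(\frac{n^2}q+n+q\Big)\log n\le CK\log n.$$
By partial summation, $R_n=O(n^{-1/(\tau+1)}\sqrt{\log n})$. This is $o(a_n/n)$, because $\tau<1/(\alpha-1)$ means $1/(\tau+1)>1-1/\alpha$. Now use (5), Theorem 2.1 and the tightness of $(n/a_n)Z_n$.

(b) For $p=1$, the first two coordinates of $R_n$ are $\frac12\rho_1^0\langle\cos2\varphi_1^0,1\rangle_n$ and $-\frac12(\rho_1^0)^2\langle\sin2\varphi_1^0,1\rangle_n$. Hence $|R_n|\ge c|\langle e^{2i\varphi_1^0},1\rangle_n|$.

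The set of $(\theta^0_{11},\theta^0_{21})$ for which $|\langle e^{2i\varphi_1^0},1\rangle_n|>1/\log n$ infinitely often is a $G_\delta$ set. It contains every point $(\pi a/q,\pi b/q)$ with $q$ an odd prime not dividing $b$, since there the modulus tends to $q^{-1/2}$ by Gauss's evaluation. These points are dense, so the set is residual. It remains residual after removing the countably many points that violate Assumption 1.

On this set, (5) and $Z_n=O_P(a_n/n)$ show that $P(|\Delta_n(\widetilde\xi)|\ge c/\log n)\to1$ along a subsequence. ∎

## Appendix C

**Proof of Theorem 4.1.** We write $\widetilde O_P$ for an $O_P$ bound that holds up to a fixed power of $\log n$.

*The initial estimator.* Let $\chi$ be the characteristic function of $F$. Consider
$$\frac1n\sum_t\big(e^{iu_ne(t)}-\chi(u_n)\big)e^{iu_n(\mu^0(t)-\mu(t;\xi))}$$
on the search region, with the angles reduced modulo $2\pi$. It is Lipschitz in $\xi$ with constant $O(n^2)$, and a grid of mesh $n^{-3}$ has $n^{O(1)}$ points. By Hoeffding's inequality and the Borel–Cantelli lemma, its supremum is almost surely $O(\sqrt{\log n/n})$.

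Put $D=\mu^0-\mu(\cdot;\xi^{(0)})$, with average $\bar D$. For large $n$, $\xi^0$ lies in the search region, and $|\chi(u_n)|\to1$. Comparison with $\xi^0$ gives
$$\frac1{n^2}\sum_{s,t}\big\{1-\cos\big(u_n(D(s)-D(t))\big)\big\}=1-\Big|\frac1n\sum_te^{iu_nD(t)}\Big|^2=O\big(\sqrt{\log n/n}\big).$$
Since $u_n\max_t|D(t)|\to0$, the left side is at least $\frac12u_n^2\|D-\bar D\|_n^2$ for large $n$. Thus $\|D-\bar D\|_n^2=O(n^{-1/2}\log^{5/2}n)$ almost surely.

Lemma 5 gives $\delta^{(0)}=\Delta_n(\xi^{(0)})\to0$. Taylor's formula and (2) then give $\|D-\bar D\|_n^2\ge c|\delta^{(0)}|^2$ for large $n$. So $\delta^{(0)}=\widetilde O_P(n^{-1/4})$.

*The score.* Let $e$ have law $F$. Put
$$v=E\mathbf b'(e),\qquad\Sigma=\mathrm{Cov}\,\mathbf b(e)+m^{-1}\mathrm{Id},\qquad I_n=v^T\Sigma^{-1}v.$$
Then
$$I_n=\max_{w}\big\{2E(w\cdot\mathbf b)'(e)-\mathrm{Var}(w\cdot\mathbf b(e))-|w|^2/m\big\}\ \longrightarrow\ I^*:=\sup_{g\in C_c^1}\{2Eg'(e)-\mathrm{Var}\,g(e)\},$$
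by the density of the span.

Huber's theorem [15, Theorem 4.2] states that $I(F)=\sup(Eg'(e))^2/Eg(e)^2$, over $g\in C_c^1$ with $Eg(e)^2>0$. Rescaling $g$ shows that $I^*\ge I(F)>0$. If $I(F)<\infty$, then $Eg'(e)=\mathrm{Cov}(g(e),s_F(e))$, which gives $I^*\le I(F)$. Hence $I_n\to I(F)$ in all cases.

For large $n$, put $w_n=\Sigma^{-1}v/I_n$ and $g_n=w_n\cdot\mathbf b$. Then
$$Eg_n'(e)=1,\qquad\mathrm{Var}\,g_n(e)\le1/I_n,\qquad|w_n|\le Cm^{3/2}.$$
If $I(F)<\infty$, it follows that
$$\mathrm{Var}\big(g_n(e)-s_F(e)/I(F)\big)\le1/I_n-1/I(F)\to0. \tag{6}$$

We have $\max_t|r_t-e(t)|=\widetilde O_P(n^{-1/4})$, and the $b_j$ and their first two derivatives are bounded. So $\widehat v-v$ and $\widehat\Sigma-\Sigma$ are $\widetilde O_P(n^{-1/4})$. Both $\Sigma^{-1}$ and $\widehat\Sigma^{-1}$ have norm at most $m$, and $I_n\ge c$. Therefore
$$\widehat w-w_n=\widetilde O_P(n^{-1/4}). \tag{7}$$

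*The Newton steps.* The update commutes with changes of representative, so we may work in the coordinates $\delta$. Let the current error be $\delta=\widetilde O_P(n^{-1/4})$, and put
$$\Gamma_n(\delta)=\frac1n\sum_td_t^\circ(\delta)d_t^\circ(\delta)^T=\Gamma+o_P(1).$$
Taylor's formula gives, uniformly in $t$,
$$\widehat g\big(y(t)-\mu_\delta(t)\big)=\widehat g(e(t))-\widehat g\,'(e(t))\,d_t(\delta)\cdot\delta+\widetilde O_P(|\delta|^2).$$

For the linear term, we claim that
$$\frac1n\sum_td_t^\circ(\delta)d_t(\delta)^T\,\widehat g\,'(e(t))=\Gamma_n(\delta)+\widetilde O_P(n^{-1/4}).$$
Indeed, by (7) we may replace $\widehat g$ by $g_n$. The difference from $\Gamma_n(\delta)$ is then $n^{-1}\sum_td_t^\circ(\delta)d_t(\delta)^T(g_n'(e(t))-1)$. At $\delta=0$ this is $\widetilde O_P(n^{-1/2})$ by Chebyshev's inequality, and its Lipschitz constant in $\delta$ is at most a power of $\log n$.

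For the leading term, $\sum_td_t^\circ(\delta)=0$ allows us to centre each $b_j(e(t))$. Expand
$$d_t^\circ(\delta)=d_t^\circ(0)+\nabla d_t^\circ(0)\,\delta+O(|\delta|^2).$$
The averages of the centred $b_j(e(t))$ against the bounded deterministic weights $d_t^\circ(0)$ and $\nabla d_t^\circ(0)$ are $\widetilde O_P(n^{-1/2})$, simultaneously for $j\le m$. With (7), this gives
$$\frac1n\sum_td_t^\circ(\delta)\,\widehat g(e(t))=U_n+\widetilde O_P(n^{-3/4}+|\delta|^2),\qquad U_n=\frac1n\sum_td_t^\circ(0)\,g_n(e(t)).$$
Here $EU_n=0$ and $nE|U_n|^2\le C/I_n$.

The error after one update is therefore
$$(\Gamma^{-1}+o_P(1))\,U_n+\widetilde O_P\big(n^{-3/4}+n^{-1/4}|\delta|\big).$$
The first update leaves an error $\widetilde O_P(n^{-1/2})$. The second gives
$$\sqrt n\,\Delta_n(\xi^*)=\Gamma^{-1}\sqrt n\,U_n+o_P(1).$$

If $I(F)=\infty$, then $nE|U_n|^2\to0$, and the proof is complete. Otherwise, (6) lets us replace $g_n$ by $s_F/I(F)$ in $\sqrt n\,U_n$, and (2) lets us replace $d_t^\circ(0)$ by $d_t$. The weights $d_t$ are bounded, so the Lindeberg central limit theorem and (2) give the stated limit. ∎

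## References

[1] P. J. Bickel, On adaptive estimation, *Ann. Statist.* 10 (1982), 647–671.

[2] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, 1999. (Theorem 3.2 is the approximation theorem used with (3).)

[3] R. L. Chambers and C. R. Heathcote, On the estimation of slope and the identification of outliers in linear regression, *Biometrika* 68 (1981), 21–33.

[4] D. D. Cox, A penalty method for nonparametric estimation of the logarithmic derivative of a density function, *Ann. Inst. Statist. Math.* 37 (1985), 271–288.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[6] N. Frantzikinakis, Uniformity in the polynomial Wiener–Wintner theorem, *Ergodic Theory Dynam. Systems* 26 (2006), 1061–1071.

[7] B. Green and T. Tao, The quantitative behaviour of polynomial orbits on nilmanifolds, *Ann. of Math.* 175 (2012), 465–540.

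[8] R. Grover, D. Kundu and A. Mitra, On approximate least squares estimators of parameters on one-dimensional chirp signal, arXiv:1804.01269.

[9] E. J. Hannan, The estimation of frequency, *J. Appl. Probab.* 10 (1973), 510–519.

[10] I. M. Karabash and J. Prestin, Recovery of periodicities hidden in heavy-tailed noise, arXiv:1512.08732.

[11] D. Kundu and S. Nandi, Parameter estimation of chirp signals in presence of stationary noise, *Statist. Sinica* 18 (2008), 187–201.

[12] A. Lahiri, D. Kundu and A. Mitra, On least absolute deviation estimators for one-dimensional chirp model, *Statistics* 48 (2014), 405–420.

[13] A. Lahiri, D. Kundu and A. Mitra, Estimating the parameters of multiple chirp signals, *J. Multivariate Anal.* 139 (2015), 189–206.

[14] E. Lesigne, Spectre quasi-discret et théorème ergodique de Wiener–Wintner pour les polynômes, *Ergodic Theory Dynam. Systems* 13 (1993), 767–784.

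[15] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[16] R. G. McKilliam and I. V. L. Clarkson, Identifiability and aliasing in polynomial-phase signals, *IEEE Trans. Signal Process.* 57 (2009), 4554–4557.

[17] Z. Naik and D. Kundu, Least absolute deviations estimation for sinusoidal models, arXiv:2606.13242.

[18] S. Nandi, S. K. Iyer and D. Kundu, Estimation of frequencies in presence of heavy tail errors, *Statist. Probab. Lett.* 58 (2002), 265–282.

[19] S. Nandi and D. Kundu, Estimation of parameters of multiple chirp signal in presence of heavy tailed errors, arXiv:1807.01138. Journal version: *Signal Processing* 189 (2021), 108232.

[20] D. Novikov and S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, *Ann. Inst. Fourier* 49 (1999), 563–609.

[21] C. J. Stone, Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.* 3 (1975), 267–284.

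[22] R. C. Vaughan, *The Hardy–Littlewood Method*, 2nd ed., Cambridge University Press, 1997.
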